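\documentclass{llncs}
\usepackage{amsmath,amssymb}
\DeclareMathOperator*{\E}{\rm E}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\hW}{\widehat{\mathcal W}}
\newcommand{\hP}{\widehat P}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hw}{\widehat w}
\newcommand{\A}{{\mathcal A}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\Err}{{\mathcal E}}

\title{Optimal Rates for Sample Selection Bias Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the accuracy lost by a kernel-based regularization algorithm when the weights that correct a sample selection bias are estimated. For kernel mean matching (KMM), the bound of Cortes, Mohri, Riley and Rostamizadeh involves the condition number of the kernel matrix and diverges with the sample size $m$. We give a bound that tends to zero for every universal kernel. We also show that, once the cap on the weights exceeds the largest true weight by a constant factor, KMM matches the means at a faster rate than the true weights do. For the Laplace kernel in dimension $d\ge2$ and a $\beta$-H\"older problem, this yields the rate $m^{-\min(\beta/d,1/2)}$ for every input distribution. For $\beta\le d/2$, no non-negative reweighting computed from the inputs does better. Under the same condition on the cap, we improve the KMM rates of Yu and Szepesv\'ari for every kernel, and for smooth kernels we double their exponent, up to the parametric limit. For cluster-based estimation, we remove the dependence on the smallest cluster probability.
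\end{abstract}

\section{Introduction}

Labels are often available only for a subsample that does not represent the population on which a learner will be tested. The usual remedy is to weight each training point by the inverse of its probability of selection. Since that probability is unknown, the weights are estimated from $m$ labeled and $n$ unlabeled points, and one would like to know what the estimation costs.

Cortes, Mohri, Riley and Rostamizadeh \cite{cmrr} posed this question for kernel-based regularization algorithms. Their two main theorems bound the difference in generalization error between the hypotheses trained with exact and with estimated weights. For cluster frequencies, the bound decreases like $(p_0n)^{-1/2}$, where $p_0$ is the smallest probability of an observed cluster. For kernel mean matching (KMM) \cite{huang} with weights capped at $B'$, it is of order $\mathrm{cond}^{1/2}(\mathbf K)\sqrt{B'^2/m+1/n}$, where $\mathbf K$ is the kernel matrix.

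Later analyses of KMM concentrate on estimating the mean of the label. Take $n\ge m$. Yu and Szepesv\'ari \cite{ys} obtained the rate $m^{-1/2}$ when the regression function lies in the reproducing kernel Hilbert space (RKHS), the rate $m^{-\theta/(2\theta+4)}$ when it can be approximated from the RKHS with exponent $\theta$, and a logarithmic rate for the Gaussian kernel and finite smoothness. They suspected the second rate to be optimal. Lam, Li and Prusty \cite{llp} state the exponent $\theta/(2\theta+2)$ for a different estimator, which combines KMM with a regression fit. The analyses of \cite{cmrr,ys}, and their recent extension to dependent data \cite{zks}, bound the optimal value of the KMM program by its value at the true weights, which is of order $m^{-1/2}$.

In neighboring problems, optimized weights are known to beat the true ones. Hirshberg, Maleki and Zubizarreta \cite{hmz} show this for signed, ridge-penalized weights and a regression function in the RKHS. Hayakawa \cite{hayakawa} shows it for positive kernel quadrature from an unbiased sample. Local polynomial matching \cite{hm,viel} estimates the mean of a $\beta$-H\"older regression function at the rate $m^{-\min(\beta/d,1/2)}$, but it requires regularity of the input distribution and, for $\beta>1$, signed weights. Such weights can make a training objective non-convex.

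This paper bounds the optimal value of the KMM program directly. The only additional assumption is that $B'$ exceeds the largest true weight by a constant factor. Our main result, Theorem~\ref{th:rates}, shows that unmodified KMM with the Laplace kernel attains the rate $m^{-\min(\beta/d,1/2)}$ for the learned hypothesis. It needs no knowledge of $\beta$ and no regularity of the input distribution or of the true weights. We prove a matching lower bound for non-negative reweightings when $\beta\le d/2$. We also improve the exponent of \cite{ys} to $\min(\theta/(\theta+2),1/2)$ for smooth kernels, and make their logarithmic rate polynomial when the test density is bounded below.

For $k$ clusters and selection probabilities at least $1/B$, we obtain the rate $\sqrt{B/n}+Bk/n$. For a scalar mean this rate is due to Zeng et al.\ \cite{zeng}, and Tan and Syrgkanis \cite{ts} report a different estimator that gains a factor $\log n$ in the second term. Our contribution here is the extension to learning algorithms, and a proof that non-negative reweighting cannot gain that factor.

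Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:stab} gives the stability inequality that we use. Section~\ref{sec:upper} contains the upper bounds and Section~\ref{sec:lower} the lower bounds.

\section{Sample Selection Bias Correction}
\label{sec:setting}

\subsection{Problem}

Let $X$ be a compact metric space. The test distribution $\D$ and the training distribution $\D'$ of $z=(x,y)$ share the same conditional law of $y$ given $x$. Their marginals on $X$ are $Q$ and $P$, and $\gamma=dQ/dP$ is bounded by $B'$, so $B'\ge1$. The learner receives a labeled sample $S=(z_1,\dots,z_m)$ and a sample $U$ of $n$ inputs drawn i.i.d.\ from $Q$. We write $\hP$ and $\hQ$ for the empirical distributions of their inputs, and $Qf$ for $\int f\,dQ$. We treat two models, each with an effective sample size $1/\tau$.
\begin{itemize}
\item In the \emph{independent model}, $S$ is i.i.d.\ from $\D'$ and independent of $U$. We set $\tau=\max(B'/m,1/n)$.
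\item In the \emph{nested model}, each point $x$ of $U$ is labeled independently with probability $p(x)$. Then $\gamma=\pi/p$ with $\pi=Qp$, and $S$ is i.i.d.\ from $\D'$ given $m$. We set $\tau=2B'/(\pi n)$.
\end{itemize}

Fix $\delta\in(0,1)$ and put $\ell=\log(20/\delta)$. All upper bounds assume $\tau\ell\le1/4$. An event is \emph{negligible} if its probability is at most $2e^{-\ell}=\delta/10$. In the nested model, the event $B'/m>\tau$ has probability at most $e^{-\pi n/8}\le e^{-\ell}$ by Chernoff's bound. We exclude it from now on and count it in the final union bounds. Every estimate below concerns $U$ alone, or $S$ given $m$, or the labels given all inputs and selections. The same proofs therefore serve both models. The letter $C$ denotes a constant that may change from line to line and is absolute unless stated otherwise.

\subsection{Weighted Samples}

The ideal weights are $\W_i=\gamma(x_i)/m$. Let $\psi(z)$ take values in the unit ball of a separable Hilbert space. For weights $w\in\Rset_+^m$, define
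\[
\Err_\psi(w)=\Bigl\|\sum_{i=1}^m w_i\psi(z_i)-\E_{\D}[\psi]\Bigr\|,
\qquad F(x)=\E[\psi(z)\mid x].
\]
We use Bernstein's inequality in Hilbert space \cite{pinelis}. If the $\zeta_i$ are independent and centered, with $\|\zeta_i\|\le b$ and $\sum_i\E\|\zeta_i\|^2\le V$, then for all $t>0$,
\begin{equation}
\label{eq:bern}
\Pr\Bigl[\bigl\|\textstyle\sum_i\zeta_i\bigr\|>2(\sqrt{Vt}+bt)\Bigr]\le2e^{-t}.
\end{equation}
By integration, the $L_\ell$ norm of $\|\sum_i\zeta_i\|$ is at most $C(\sqrt{V\ell}+b\ell)$.

\begin{lemma}
\label{lem:noise}
Let $w$ be computed without the labels, with $0\le w_i\le\tau$ and $\sum_iw_i\le2$. Each of
\[
\Err_\psi(\W),\qquad \|\hQ F-QF\|,\qquad \Bigl\|\sum_iw_i\bigl(\psi(z_i)-F(x_i)\bigr)\Bigr\|
\]
is at most $C\sqrt{\tau\ell}$ outside a negligible event.
\end{lemma}
\begin{proof}
Apply (\ref{eq:bern}) with $b=V=2\tau$. For the first quantity, use $P\gamma^2\le B'$. For the third, condition on the inputs and selections and use $\sum_iw_i^2\le2\tau$.\qed
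\end{proof}

\section{Stability of Kernel-Based Regularization Algorithms}
\label{sec:stab}

Let $K$ be a continuous positive definite kernel, scaled so that $K(x,x)\le1$. Let $H$ be its RKHS and $\Phi(x)=K(x,\cdot)$. The cost $c(h,z)$ is a function of $(h(x),y)$ that is convex, differentiable and $\sigma$-Lipschitz in $h(x)$, and $R(h)=\E_\D[c(h,z)]$ is finite. For $\lambda>0$, let $h_w$ minimize $\sum_iw_ic(h,z_i)+\lambda\|h\|_K^2$ and let $h^*$ minimize $R(h)+\lambda\|h\|_K^2$. If $\xi(z)$ denotes the derivative of the cost at $h^*(x)$, then
\begin{equation}
\label{eq:opt}
2\lambda h^*=-\E_\D[\xi(z)\Phi(x)].
\end{equation}
For a non-differentiable cost such as that of SVR, there is a measurable subgradient $\xi$ satisfying (\ref{eq:opt}) \cite[Theorem 5.8]{sc}, and nothing below changes.

The distributional stability of \cite{cmrr} compares two hypotheses through the distance between their weight vectors. We compare each of them with $h^*$ instead, so the two weight vectors need not be close. The argument is the standard one of \cite[Section 5.3]{sc}; see \cite{cm} for related bounds in terms of discrepancy.

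\begin{lemma}
\label{lem:stab}
Let $\psi(z)=\xi(z)\Phi(x)/\sigma$. For all non-negative weights $w,w'$,
\[
|R(h_w)-R(h_{w'})|\le\sup_z|c(h_w,z)-c(h_{w'},z)|\le\frac{\sigma^2}{2\lambda}\bigl(\Err_\psi(w)+\Err_\psi(w')\bigr).
\]
\end{lemma}
\begin{proof}
The weighted objective is $2\lambda$-strongly convex. It has the subgradient $0$ at $h_w$ and the subgradient $v=\sum_iw_i\xi(z_i)\Phi(x_i)+2\lambda h^*$ at $h^*$. Hence $2\lambda\|h_w-h^*\|_K\le\|v\|_K$, which equals $\sigma\Err_\psi(w)$ by (\ref{eq:opt}). The same holds for $w'$, and the cost is $\sigma$-Lipschitz for $\|\cdot\|_K$.\qed
\end{proof}

For this $\psi$ we have $F=g\Phi$, where $g(x)=\E[\xi(z)\mid x]/\sigma$. We call $g$ the \emph{mean residual}.

\section{Effect of Estimation Error}
\label{sec:upper}

\subsection{Cluster-Based Estimation}

Consider the nested model. As in \cite{cmrr}, the inputs are already quantized, so a cluster is a value of $x$. Let $n_x$ and $m_x$ count the occurrences of $x$ in $U$ and in $S$. The frequency estimate gives a training point at $x$ the weight $\hW_i=n_x/(nm_x)$.

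\begin{theorem}
\label{th:cluster}
Suppose that $p\ge1/B$ and $n\ge8B\ell$, and let $k$ be the number of distinct points in $U$. With probability at least $1-\delta$,
\[
|R(h_\W)-R(h_{\hW})|\le\frac{C\sigma^2}{\lambda}\Bigl(\sqrt{\frac{B\ell}{n}}+\frac{Bk}{n}\Bigr).
\]
\end{theorem}
\begin{proof}
Take $B'=\pi B$, so that $\tau=2B/n$. Call a cluster bad if $m_x\le n_x/(2B)$. Given $U$, the clusters are bad independently, with probabilities at most $e^{-n_x/(8B)}$. The number $Z$ of points of $U$ in bad clusters therefore satisfies $\E[e^{Z/(8B)}\mid U]\le2^k$. Thus $Z\le8B(k+\ell)$ outside a negligible event.

Let $w$ be $\hW$ with the weights of the bad clusters set to zero. Then $w_i\le\tau$ and $\sum_iw_i\le1$. Both $\|\hW-w\|_1$ and $\|\sum_iw_iF(x_i)-\hQ F\|$ are at most $Z/n$. Lemma~\ref{lem:noise} gives $\Err_\psi(\hW)+\Err_\psi(\W)\le C\sqrt{\tau\ell}+2Z/n$, and Lemma~\ref{lem:stab} concludes.\qed
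\end{proof}

The weights of \cite{cmrr} are larger by the factor $n/m$, which amounts to a change of $\lambda$. In our normalization, their $l_1$ bound is at least of order $(\sigma^2/\lambda)B/\sqrt{p_0n}$. Since $k\le1/p_0$, the term $1/\sqrt{p_0n}$ has been replaced by a term no larger than its square, and a single rare cluster no longer affects the bound.

\subsection{Kernel Mean Matching}

KMM returns a minimizer $\hw$, chosen measurably from the inputs, of
\[
G(w)=\Bigl\|\sum_iw_i\Phi(x_i)-\hQ\Phi\Bigr\|_K
\quad\text{subject to}\quad 0\le w_i\le\frac{B'}m,\quad\Bigl|\sum_iw_i-1\Bigr|\le\epsilon.
\]
The learner uses $\hW=\hw/\sum_i\hw_i$. We allow any $\epsilon\in[0,\sqrt\tau]$. We say that the cap has \emph{slack} $\eta\in(0,1]$ if $B'\ge(1+\eta)\sup\gamma$. Doubling any valid cap gives slack $1$.

We first bound $G(\hw)$. Let $\G=\{f-t:\|f\|_K\le1,\ |t|\le1\}$. Its elements are bounded by $2$ in absolute value.

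\begin{lemma}
\label{lem:dual}
$G(\hw)\le\sup_{\phi\in\G}\,(\hQ\phi-B'\hP\phi_+)$, where $\phi_+=\max(\phi,0)$.
\end{lemma}
\begin{proof}
The feasible $w$ with total mass exactly $1$ form a non-empty compact convex set. By the minimax theorem on that set,
\[
G(\hw)\le\sup_{\|f\|_K\le1}\ \min_w\Bigl(\hQ f-\sum_iw_if(x_i)\Bigr).
\]
Given $f$, visit the $x_i$ in decreasing order of $f(x_i)$ and give each the mass $B'/m$ until the total reaches $1$, the last point possibly receiving less. Let $t\in[-1,1]$ be the value of $f$ at that last point, and let $\phi=f-t$. Then $\sum_iw_i\phi(x_i)=B'\hP\phi_+$. Since $w$ and $\hQ$ have equal mass, $\hQ f-\sum_iw_if(x_i)=\hQ\phi-B'\hP\phi_+$.\qed
\end{proof}

With slack, the population version of this expression is at most $-\eta Q|\phi|$. Only functions close to zero can then contribute to the supremum. We exploit this in two ways. The first applies a relative deviation bound, in the manner of \cite{vapnik}, to each level set of $\phi$ at a resolution proportional to the level.

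\begin{proposition}
\label{prop:entropy}
Assume slack $\eta$. Suppose that for all $r\le1$ the unit ball of $H$ has an $r$-net in the supremum norm of log-cardinality at most $C_0r^{-q}$, where $q>0$ and $q\ne1$. Then, outside two negligible events,
\[
G(\hw)\le C(\tau^{1/q}+\tau\ell),
\]
where $C$ depends only on $C_0$, $q$ and $\eta$.
\end{proposition}
\begin{proof}
Let $\vartheta=\sqrt{1+\eta}$, $u=\log\vartheta$ and $a=(\vartheta-1)/2$. For $r\in(0,2]$, take an $ar$-net of $\G$ of log-cardinality at most $\Lambda(r)=Cr^{-q}$, using a single net on each dyadic interval of values of $r$. Let $\mathcal S_r$ consist of the sets $\{\chi>(1+a)r\}$ with $\chi$ in the net. For every $\phi\in\G$, some $A\in\mathcal S_r$ satisfies
\begin{equation}
\label{eq:sandwich}
\{\phi>\vartheta r\}\subseteq A\subseteq\{\phi>r\}.
\end{equation}
Define
\begin{align*}
V_r&=\Bigl(\max_{A\in\mathcal S_r}n\bigl[u\hQ(A)-(\vartheta-1)Q(A)\bigr]-\Lambda(r)\Bigr)_+,\\
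V'_r&=\Bigl(\max_{A\in\mathcal S_r}m\bigl[(1-1/\vartheta)P(A)-u\hP(A)\bigr]-\Lambda(r)\Bigr)_+.
\end{align*}
By the binomial moment generating function, the exponential of each term under a maximum has mean at most $1$. Hence $\E e^{V_r}\le2$, and Jensen's inequality gives $\E\exp(\frac12\int_0^2V_r\,dr)\le2$. The same holds for $V'_r$. Outside two negligible events, we thus have $\int_0^2(V_r+V'_r)\,dr\le4\ell$.

Since $Q(A)\le B'P(A)/\vartheta^2$, the definitions of $V_r$ and $V'_r$ give, for all $A\in\mathcal S_r$,
\[
\hQ(A)\le\frac{B'}{\vartheta}\hP(A)+\frac\tau u\bigl(V_r+V'_r+2\Lambda(r)\bigr).
\]
We combine this with (\ref{eq:sandwich}) for $r\ge\alpha=\tau^{1/q}$. For all $\phi\in\G$,
\[
\hQ\phi\le\vartheta\int_0^2\hQ(\phi>\vartheta r)\,dr
\le\vartheta\alpha+B'\hP\phi_++\frac{\vartheta\tau}{u}\Bigl(4\ell+2\int_\alpha^2\Lambda(r)\,dr\Bigr).
\]
The quantity $\tau\int_\alpha^2\Lambda$ is at most $C\alpha$ if $q>1$ and at most $C\tau$ if $q<1$. Lemma~\ref{lem:dual} concludes.\qed
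\end{proof}

The second bound applies to every kernel. Let $\bar\Phi=(\Phi,1)$, with values in $H\oplus\Rset$, and let $T=Q[\bar\Phi\otimes\bar\Phi]$. For $\mu\in(0,1]$, define
\[
N_x(\mu)=\langle\bar\Phi(x),(T+\mu)^{-1}\bar\Phi(x)\rangle,\quad
N(\mu)=\E_{x\sim Q}N_x(\mu),\quad N_\infty(\mu)=\sup_xN_x(\mu).
\]
These are the leverage scores and effective dimensions used in kernel quadrature \cite{bach}. The proof uses an offset Rademacher process \cite{lrs}, and an $L_1$--$L_\infty$ duality step borrowed from $\ell_1$ row sampling \cite{cp}.

\begin{proposition}
\label{prop:spectral}
Each of the following holds outside two negligible events.
\begin{enumerate}
\item[(a)] With or without slack, $G(\hw)\le C\sqrt{\tau\ell}$.
\item[(b)] With slack $\eta$, for any fixed $\mu\in(0,1]$,
\[
G(\hw)\le C\sqrt{\tau\ell\,\mu N(\mu)}+C\exp\Bigl(-\frac{\eta^2}{144\,\tau\ell N_\infty(\mu)}\Bigr).
\]
\end{enumerate}
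\end{proposition}
\begin{proof}
Set $\eta=0$ in case (a). For $v\in H\oplus\Rset$, write $v(x)=\langle v,\bar\Phi(x)\rangle$. Each $\phi\in\G$ is represented in this way by a vector of norm at most $\sqrt2$. Let $\Omega(\phi)=\frac\eta6Q|\phi|$. We have $B'\hP\phi_+\ge(1+\eta)\hP(\gamma\phi_+)$ and $Q\phi-(1+\eta)Q\phi_+\le-6\Omega(\phi)$. Lemma~\ref{lem:dual} therefore gives $G(\hw)\le Z_1+2Z_2$, where
\[
Z_1=\sup_{\phi\in\G}\bigl[\hQ\phi-Q\phi-2\Omega(\phi)\bigr],\qquad
Z_2=\sup_{\phi\in\G}\bigl[Q\phi_+-\hP(\gamma\phi_+)-2\Omega(\phi)\bigr].
\]
Both are non-negative because $0\in\G$. By Markov's inequality, it suffices to bound their $L_\ell$ norms, denoted by $\|\cdot\|_\ell$. We treat $Z_2$. The proof for $Z_1$ is the same, with $(Q,1,n)$ in place of $(P,\gamma,m)$ and no contraction step.

Let $\rho_i$ be independent random signs and $\zeta=\frac1m\sum_i\rho_i\gamma(x_i)\bar\Phi(x_i)$. Then
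\begin{align*}
\|Z_2\|_\ell&\le2\Bigl\|\sup_\phi\Bigl[\frac1m\sum_i\rho_i\gamma(x_i)\phi_+(x_i)-\Omega(\phi)\Bigr]\Bigr\|_\ell\\
&\le2\Bigl\|\sup_\phi\bigl[\langle\phi,\zeta\rangle-\Omega(\phi)\bigr]\Bigr\|_\ell .
\end{align*}
The first step is symmetrization with a ghost sample. The second applies, one sign at a time, the contraction inequality $\E\Psi(\sup(a+\rho b_+))\le\E\Psi(\sup(a+\rho b))$, valid for any bounded set of pairs $(a,b)$ and any convex non-decreasing $\Psi$ \cite[proof of Theorem 4.12]{lt}. The last supremum is at most $\sqrt2\|\zeta\|$, so (a) follows from (\ref{eq:bern}).

For (b), let $b=\tau N_\infty(\mu)$ and $\kappa=\eta^2/(144\,b\ell)$. Since $G(\hw)\le2$, we may assume $\kappa\ge1$, and hence $b\ell\le1$. Put $v=(T+\mu)^{-1}\zeta$. Then $\langle\phi,\zeta\rangle=Q(\phi v)+\mu\langle\phi,v\rangle$, so
\begin{equation}
\label{eq:split}
\langle\phi,\zeta\rangle-\Omega(\phi)\le\sqrt2\,\|\mu v\|+2\,Q(|v|-\eta/6)_+ .
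\end{equation}
The vector $\mu v$ is a sum of independent centered terms. Because $\mu^2(T+\mu)^{-2}\preceq\mu(T+\mu)^{-1}$, these terms have norm at most $\tau\sqrt{\mu N_\infty(\mu)}$ and total variance at most $\tau\mu N(\mu)$. Also $N(\mu)\ge1/2$, since $\|T\|\ge1$. By (\ref{eq:bern}) and $b\ell\le1$, the first term of (\ref{eq:split}) has $L_\ell$ norm at most $C\sqrt{\tau\ell\mu N(\mu)}$.

For fixed $x$, $v(x)$ is a sum of independent symmetric terms bounded by $b$. Their total variance is at most $\tau\|T^{1/2}(T+\mu)^{-1}\bar\Phi(x)\|^2\le b$. Let $u=\eta/(12b)$. Since $\cosh t\le1+t^2$ on $[-1,1]$,
\[
\E\exp\bigl(u(|v(x)|-\eta/6)\bigr)\le2\exp(u^2b-u\eta/6)=2e^{-\kappa\ell}.
\]
Now $t_+^\ell\le(\ell/u)^\ell e^{ut}$ for all $t$, and $\ell/u=\eta/(12\kappa)\le1$. Thus $\|(|v(x)|-\eta/6)_+\|_\ell\le2e^{-\kappa}$. By Minkowski's inequality, the second term of (\ref{eq:split}) has $L_\ell$ norm at most $4e^{-\kappa}$.\qed
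\end{proof}

We always have $N_\infty(\mu)\le2/\mu$. For small $\tau$, the choice $\mu=288\,\eta^{-2}\tau\ell\log(1/\tau)$ thus makes the exponential in (b) at most $\tau$. Since $T$ has finite trace, $\mu N(\mu)\to0$ as $\mu\to0$. Hence, with slack, for every fixed kernel, distribution and $\delta$, the bound reads
\begin{equation}
\label{eq:littleo}
G(\hw)=o(\sqrt\tau).
\end{equation}
If the eigenvalues of $T$ are $O(j^{-a})$ with $a>1$, then $N(\mu)=O(\mu^{-1/a})$ and the bound is $O((\tau\log(1/\tau))^{1-1/(2a)})$. For comparison, the quadrature bound of \cite{hayakawa} has the smaller exponent $(a-1)/(a+1)$ at this decay.

We pass from $G(\hw)$ to $\Err_\psi$ by a vector-valued form of the approximation argument of \cite{ys}. Let $L$ range over the bounded operators from $H$ to the space containing the values of $\psi$, and define
\begin{align*}
\A_\infty(t)&=\inf_L\bigl\{\|F-L\Phi\|_{L_\infty(P)}+t\|L\|\bigr\},\\
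\A_1(t)&=\inf_L\bigl\{B'\|F-L\Phi\|_{L_1(P)}+t\|L\|\bigr\}.
\end{align*}

\begin{theorem}
\label{th:kmm}
Let $\Delta$ be any bound on $G(\hw)$ supplied by Proposition~\ref{prop:entropy} or~\ref{prop:spectral}, and let
\[
\Gamma=\sqrt{\tau\ell}+\min\{\A_\infty(\Delta),\ \A_1(\Delta+\tau\ell)\}.
\]
For any fixed $\psi$, with probability at least $1-\delta$, we have $\Err_\psi(\hW)+\Err_\psi(\W)\le C\Gamma$. In particular, for the $\psi$ of Lemma~\ref{lem:stab},
\[
|R(h_\W)-R(h_{\hW})|\le\frac{C\sigma^2}{\lambda}\,\Gamma .
\]
If $K$ is universal, then $\Gamma\to0$ as $\tau\to0$ for $\Delta=C\sqrt{\tau\ell}$, with no assumption of slack or smoothness.
\end{theorem}
\begin{proof}
Fix a deterministic $L$ that attains the smaller infimum to within $\sqrt{\tau\ell}$, and let $e(x)=\|F(x)-L\Phi(x)\|$. We have $\|\hW-\hw\|_1\le\epsilon\le\sqrt\tau$. By Lemma~\ref{lem:noise},
\begin{align*}
\Err_\psi(\hW)+\Err_\psi(\W)&\le C\sqrt{\tau\ell}+\Bigl\|\sum_i\hw_iF(x_i)-\hQ F\Bigr\|\\
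&\le C\sqrt{\tau\ell}+\|L\|\,G(\hw)+\sum_i\hw_ie(x_i)+\hQ e .
\end{align*}
The last two terms are at most $3\|e\|_{L_\infty(P)}$, which gives the bound with $\A_\infty$.

They are also at most $B'\hP e+\hQ e$. Each of these is a sum of independent variables with values in $[0,\tau(1+\|L\|)]$ and has mean at most $B'Pe$. By Chernoff's bound, each is at most $2B'Pe+\tau\ell(1+\|L\|)$ outside a negligible event. This gives the bound with $\A_1$. In all, we have excluded at most eight negligible events.

Finally, every finite sum $\sum_jf_j(x)v_j$ with $f_j\in H$ and fixed vectors $v_j$ has the form $L\Phi(x)$. For universal $K$, such sums are dense in the vector-valued space $L_1(P)$, so $\A_1(t)\to0$ as $t\to0$.\qed
\end{proof}

By contrast, the KMM bound of \cite{cmrr} tends to infinity almost surely. Indeed, $\lambda_{\max}(\mathbf K)/m\ge\|\hP\Phi\|_K^2$, which has a positive limit for universal $K$. On the other hand, $\lambda_{\min}(\mathbf K)\le\frac12\min_{i\ne j}\|\Phi(x_i)-\Phi(x_j)\|_K^2$, which tends to zero by compactness. Hence $\mathrm{cond}(\mathbf K)/m\to\infty$.

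We now derive explicit rates on $X=[0,1]^d$. Call $K$ a \emph{Sobolev kernel of order $s$} if $H$ is the Sobolev space $H^s(X)$ with an equivalent norm. The Mat\'ern kernels are examples, and the Laplace kernel $e^{-\|x-x'\|}$ has order $(d+1)/2$. We write $C^\beta$ for the H\"older class of order $\beta>0$.

\begin{theorem}
\label{th:rates}
Assume slack $\eta$. Suppose that the mean residual satisfies $g=g_1+g_2$ $P$-almost surely, with $\|g_1\|_{C^\beta}+\|g_2\|_K\le M$. With probability at least $1-\delta$,
\[
|R(h_\W)-R(h_{\hW})|\le\frac{C(1+M)\sigma^2}{\lambda}\,r,
\]
where $r$ is as follows.
\begin{enumerate}
\item[(i)] If $K$ is a Sobolev kernel of order $s\in(d/2,d)$, then $r=(\tau\ell)^{\min(\beta/d,1/2)}$, for every $Q$.
\item[(ii)] If $K$ is a Sobolev kernel of any order $s>d/2$ and $Q$ has a density bounded below, then $r=(\tau\ell\log(1/\tau))^{\min(\beta/d,1/2)}$.
\item[(iii)] If $K$ is Gaussian and $Q$ has a density bounded below, then $r=(\tau\ell)^{\min(\beta/(4d+2),1/2)}$.
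\end{enumerate}
The constant $C$ depends only on $K,d,\beta,\eta$ and, in (ii) and (iii), on the lower bound for the density.
\end{theorem}
\begin{proof}
We prove (i) here, and (ii) and (iii) in the Appendix. Let $\chi$ be a Schwartz function whose Fourier transform equals $1$ near the origin and vanishes outside the unit ball, and let $\chi_\omega=\omega^d\chi(\omega\,\cdot)$. All moments of $\chi$ of positive order vanish. For $f\in C^\beta(\Rset^d)$ supported in $[-1,2]^d$, Taylor's formula therefore gives
\begin{equation}
\label{eq:jackson}
\|f-\chi_\omega*f\|_{L_\infty}+\|f-\chi_\omega*f\|_{L_2}\le C\|f\|_{C^\beta}\,\omega^{-\beta}.
\end{equation}

We may assume $\beta\le d/2<s$. Extend $g_1$ to such a function, with norm at most $CM$. The difference $\chi_\omega*g_1-\chi_{\omega/2}*g_1$ has frequencies at most $\omega$ and $L_2$ norm at most $CM\omega^{-\beta}$. Summing over dyadic scales gives $\|\chi_\omega*g_1\|_{H^s}\le CM\omega^{s-\beta}$ for $\omega\ge1$.

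Let $f=\chi_\omega*g_1+g_2$. Since $H^s(X)$ is an algebra for $s>d/2$, multiplication by $f$ is an operator on $H$ of norm at most $CM\omega^{s-\beta}$. Its adjoint $L$ satisfies $L\Phi(x)=f(x)\Phi(x)$, so $\|F-L\Phi\|_{L_\infty(P)}\le CM\omega^{-\beta}$. Taking $\omega=t^{-1/s}$ yields
\begin{equation}
\label{eq:approx}
\A_\infty(t)\le CMt^{\beta/s}\qquad(0<t\le1).
\end{equation}
By the theorem of Birman and Solomyak \cite{bs}, the unit ball of $H^s(X)$ satisfies the hypothesis of Proposition~\ref{prop:entropy} with $q=d/s$. Since $q>1$, we may take $\Delta=C(\tau\ell)^{s/d}$. As $\A_\infty(Ct)\le C\A_\infty(t)$ for $C\ge1$, we get $\A_\infty(\Delta)\le CM(\tau\ell)^{\beta/d}$. Theorem~\ref{th:kmm} concludes.\qed
\end{proof}

For example, the logistic cost with $y\in\{0,1\}$ has $g=(1+e^{-h^*})^{-1}-\E[y\mid x]$. The first term lies in $H$ for a Sobolev kernel and is smooth for the Gaussian kernel. It therefore suffices that the regression function be in $C^\beta$, and $M$ then also depends on $\|h^*\|_K$.

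The same arguments apply to the problem studied in \cite{ys}. Let $|y|\le1$ and $\psi(z)=y$. Then $F$ is the regression function, and $\Err_\psi(\hW)$ is the error of the KMM estimate of $\E_\D[y]$.

\begin{corollary}
\label{cor:mean}
Assume slack, and fix $\delta$, $B'$ and the distributions. With probability at least $1-\delta$, the error $\Err_\psi(\hW)$ is bounded as follows.
\begin{enumerate}
\item[(a)] Suppose that $\inf_{\|f\|_K\le t}\|F-f\|_{L_2(P)}=O(t^{-\theta/2})$. The error is $o(\tau^{\theta/(2\theta+4)})$ for every kernel. It is $O(\tau^{\min(\theta/(\theta+2),1/2)})$ on $[0,1]^d$ for the Gaussian kernel and for Sobolev kernels of order $s>d$.
\item[(b)] Suppose that $\inf_{\|f\|_K\le t}\|F-f\|_\infty=O((\log t)^{-a})$, with $K$ and $Q$ as in Theorem~\ref{th:rates}(iii). The error is $O(\tau^{\min(a/(2d+1),1/2)})$.
\item[(c)] If $\|F\|_{C^\beta}\le M$, the error is at most $C(1+M)r$ in each case of Theorem~\ref{th:rates}.
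\end{enumerate}
\end{corollary}
\begin{proof}
Here $L\Phi$ is an arbitrary element of $H$, of norm $\|L\|$. In (a), $\A_1(t)=O(t^{\theta/(\theta+2)})$. For the first claim, use (\ref{eq:littleo}). For the second, $H$ embeds in some $H^s$ with $s>d$, so Proposition~\ref{prop:entropy} applies with $q<1$ and gives $\Delta=O(\tau)$. In (b), $\A_\infty(t)=O((\log(1/t))^{-a})$, and $\Delta$ is given by (\ref{eq:gauss}) in the Appendix. For (c), repeat the proof of Theorem~\ref{th:rates} with $L\Phi=\chi_\omega*F$.\qed
\end{proof}

Under the approximation hypotheses of (a) and (b), the rates of \cite{ys} are $\tau^{\theta/(2\theta+4)}$ and $(\log(1/\tau))^{-a}$. For smooth kernels, (a) gives the parametric rate as soon as $\theta\ge2$, whereas the rates of \cite{ys,llp} reach it for no finite $\theta$. Those papers omit the constraint on $\sum_iw_i$ and do not normalize. Then $G(\hw)$ can only decrease and $\sum_i\hw_i\le B'$, so the corollary holds for their version of KMM too, with constants depending on $B'$.

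\section{Lower Bounds}
\label{sec:lower}

We work in the nested model on $[0,1]^d$. A \emph{reweighting rule} is any map from the inputs and selections to non-negative weights on $S$. Both techniques of Section~\ref{sec:upper} are reweighting rules. The next proof shows that, among rarely seen points, every such rule gives too much weight to those that are more easily selected.

\begin{theorem}
\label{th:lower}
Let $0<\kappa_0\le K\le1$, as holds for the Laplace and Gaussian kernels. Let $c(h,z)=-\sigma yh(x)$ with $|y|\le1$, and let $n\ge B\ge4$. For every reweighting rule $w$, there are problems with $p\ge1/B$ and $\pi\ge1/2$ such that:
\begin{enumerate}
\item[(a)] for a given $k\ge1$, $Q$ is supported on $k+1$ points and
\[
\E|R(h_\W)-R(h_w)|\ge c_0\,\frac{\sigma^2}{\lambda}\min\Bigl(1,\frac{Bk}{n}\Bigr);
\]
\item[(b)] for a given $\beta>0$, $\|g\|_{C^\beta}\le1$ and
\[
\E|R(h_\W)-R(h_w)|\ge c_0\,\frac{\sigma^2}{\lambda}\Bigl(\frac Bn\Bigr)^{\beta/d}.
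\]
\end{enumerate}
Here $c_0>0$ depends only on $\kappa_0$, $d$ and $\beta$.
\end{theorem}
\begin{proof}
Let $a_0=0$, and let $a_1,\dots,a_k$ lie on a grid in $[1/2,1]^d$ with spacing of order $k^{-1/d}$. Put $t=\min(1/(8n),1/(4kB))$. For $\omega\in\{1,2\}^k$, a draw is a selected copy of $a_j$ with probability $\omega_jt$, and an unselected copy with probability $(B-1)t$, for $1\le j\le k$. With the remaining probability, which is at least $1/2$, it is a selected copy of $a_0$. Thus $p\ge1/B$ and $\pi\ge1/2$.

Let $\bar w_\omega(x)$ and $\bar\W_\omega(x)$ be the expected total weights placed at $x$ by the rule and by the ideal weights. The rule can place weight at $a_j$ only if $a_j$ occurs in $S$. Changing $\omega_j$ from $1$ to $2$ multiplies the probability of each such sequence of draws by at least $2(1-2t)^n\ge3/2$. It therefore multiplies $\bar w_\omega(a_j)$ by at least $3/2$. For the ideal weights, $\bar\W_\omega(x)=\Pr[m\ge1]\,Q(x)$, and $\Pr[m\ge1]\ge15/16$.

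Let $\nu=\bar w_\omega-\bar\W_\omega$. Define $\varphi(a_j)=2/3$ if $\omega_j=2$, $\varphi(a_j)=-1$ if $\omega_j=1$, and $\varphi(a_0)=0$. For uniformly random $\omega$ we have $\E_\omega[\bar w_\omega(a_j)\varphi(a_j)]\ge0$, and hence
\[
\E_\omega[\nu(a_j)\varphi(a_j)]\ge\frac t2\Bigl(\frac{15}{16}B-\frac23(B+1)\Bigr)\ge\frac{Bt}{20}.
\]
We can therefore fix an $\omega$ for which
\[
I=\sum_{j=1}^k\nu(a_j)\varphi(a_j)K(a_j,a_0)\ge\frac{\kappa_0kBt}{20}.
\]

Take deterministic labels $y=f(x)$. The choice of $f$ does not affect $\nu$. We have $g=-f$ and $h_w=\frac{\sigma}{2\lambda}\sum_iw_if(x_i)\Phi(x_i)$, so
\[
\E[R(h_\W)-R(h_w)]=\frac{\sigma^2}{2\lambda}J(f),\qquad
J(f)=\sum_{x,x'}\nu(x)f(x)K(x,x')f(x')Q(x').
\]
Let $f_0$ be the indicator of $a_0$, and let $f_\pm=f_0\pm\alpha\varphi$ with $\alpha\in(0,1]$. Then $J(f_0)=\nu(a_0)K(a_0,a_0)Q(a_0)$ and
\[
J(f_+)-J(f_-)=2\alpha\Bigl(Q(a_0)I+\nu(a_0)\sum_{j=1}^kK(a_0,a_j)\varphi(a_j)Q(a_j)\Bigr).
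\]
Let $J^*$ be the largest of $|J(f_0)|$, $|J(f_+)|$ and $|J(f_-)|$. Since $Q(a_0)\ge1/2$, the first identity gives $|\nu(a_0)|\le2J^*/\kappa_0$. The second then gives $\alpha I\le(2+2/\kappa_0)J^*$.

Taking $\alpha=1$ proves (a). For (b), take $k=\lceil n/B\rceil$ and $\alpha=k^{-\beta/d}$. Extend $f_0$ by a fixed smooth bump, and $\alpha\varphi$ by disjoint bumps of width of order $k^{-1/d}$. The three functions then have $C^\beta$ norm bounded in terms of $d$ and $\beta$. Dividing them by that bound changes $J^*$ by a constant factor.\qed
\end{proof}

On these problems, KMM with $B'=2B$ has slack $1$ and $\tau\le8B/n$. Our upper bounds also hold in expectation, by integration over $\delta$. The event left uncovered has probability at most $20e^{-1/(4\tau)}$, and it is handled by the Cauchy--Schwarz inequality, using $\|h_w\|_K\le\sigma\sum_iw_i/(2\lambda)$ and $\E(\sum_i\W_i)^2\le1+\tau$. Thus, among reweighting rules, Theorem~\ref{th:rates}(i) is optimal up to a constant in $n$, $B$, $\sigma$ and $\lambda$ for $\beta\le d/2$. The same is true of Theorem~\ref{th:cluster} for $\sqrt{n/B}\le k\le n/B$.

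For the mean of the label, even an arbitrary estimator can gain at most a logarithmic factor over KMM when $\beta\le d/2$. Zeng et al.\ \cite[Theorem 2]{zeng} prove that, with binary labels, selection probabilities in $[1/4,3/4]$ and $k\lesssim n\log n$ clusters, every estimator has worst-case root mean squared error at least of order $k/(n\log n)$. Take $k$ of order $n\log n$, place the clusters on a grid, and scale the labels by a small multiple of $k^{-\beta/d}$. This gives a lower bound of order $(n\log n)^{-\beta/d}$ over the unit ball of $C^\beta$. For a Sobolev kernel, that ball corresponds to $\theta=2\beta/(s-\beta)$, and the exponent stated in \cite{llp} equals $\beta/(s+\beta)$. It exceeds ours only when $s+\beta<d$, and in that range it cannot hold uniformly over input distributions.

\section{Conclusion}

When its cap leaves room above the true weights, KMM balances the sample much more closely than the true weights do. With the Laplace kernel, this makes it an optimal reweighting rule for H\"older smoothness $\beta\le d/2$ and gives the parametric rate for larger $\beta$, whatever the input distribution. Our faster rates all require slack, and we do not know whether the rates of \cite{ys} can be improved without it. We also do not claim that the exponent obtained for the Gaussian kernel is optimal.

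\appendix

\section{Proof of Theorem~\ref{th:rates}(ii) and (iii)}

Both parts use Proposition~\ref{prop:spectral}(b) and the identity
\[
N_\infty(\mu)=\sup\bigl\{\|v\|_\infty^2:\ v\in H\oplus\Rset,\ Qv^2+\mu\|v\|^2\le1\bigr\}.
\]
Since the density of $Q$ is bounded below, every such $v$ satisfies $\|v\|_{L_2(X)}\le C$, as well as $\|v\|\le\mu^{-1/2}$.

\begin{proof}[of (ii)]
The Gagliardo--Nirenberg inequality $\|v\|_\infty\le C\|v\|_{L_2}^{1-d/(2s)}\|v\|_{H^s}^{d/(2s)}$ gives $N_\infty(\mu)\le C\mu^{-d/(2s)}$. Let $\tilde\tau=\tau\ell\log(1/\tau)$ and $\mu=(C_1\tilde\tau)^{2s/d}$, where $C_1$ is a large constant. If $\mu>1$, then $\tilde\tau$ is bounded below, and the claim follows from Theorem~\ref{th:kmm} because $\A_\infty\le1$. Otherwise, the exponential in Proposition~\ref{prop:spectral}(b) is at most $\tau^{s/d}$ and the first term is at most $C\sqrt\mu$. We may thus take $\Delta=C\tilde\tau^{s/d}$. Inequality (\ref{eq:approx}) was proved for all $s>d/2\ge\beta$, and Theorem~\ref{th:kmm} concludes.\qed
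\end{proof}

\begin{proof}[of (iii)]
Let $K(x,x')=\exp(-\|x-x'\|^2/(2\varsigma^2))$. Elements of $H$ extend isometrically to $\Rset^d$, where $\|f\|_K^2$ is a constant multiple of $\int|\hat f(t)|^2e^{\varsigma^2\|t\|^2/2}\,dt$. By the Cauchy--Schwarz inequality, the directional derivatives of $f$ of order $j$ are at most $C^j\sqrt{j!}\,\|f\|_K$. Hence each $v\in H\oplus\Rset$ is within $Ce^{-j}\|v\|$ on $X$ of its Taylor polynomial $\Pi$ of degree less than $j$. Expanding in Legendre polynomials gives $\|\Pi\|_\infty\le j^d\|\Pi\|_{L_2(X)}$. Therefore
\[
\|v\|_\infty\le Cj^d\bigl(\|v\|_{L_2(X)}+e^{-j}\|v\|\bigr),
\qquad\text{so}\qquad N_\infty(e^{-2j})\le Cj^{2d}.
\]
Take $j=\lceil(\tau\ell)^{-1/(2d+1)}\rceil$ and $\mu=e^{-2j}$. Then $\tau\ell N_\infty(\mu)\le C/j$, and for some $c_1>0$ we may take
\begin{equation}
\label{eq:gauss}
\Delta=Ce^{-c_1j}\le C\exp\bigl(-c_1(\tau\ell)^{-1/(2d+1)}\bigr).
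\end{equation}

The derivative bounds also show that $H$ embeds in $C^\beta$. We can thus extend $g_1+g_2$ to a function $g$ supported in $[-1,2]^d$ with $\|g\|_{C^\beta}\le CM$. Define $L$ through its adjoint, $L^*f=\chi_\omega*(gf)$ restricted to $X$. This function has frequencies at most $\omega$, so $\|L\|\le CMe^{\varsigma^2\omega^2/4}$. For $\|f\|_K\le1$, (\ref{eq:jackson}) gives
\[
|\langle g(x)\Phi(x)-L\Phi(x),f\rangle|=|(gf)(x)-(\chi_\omega*(gf))(x)|\le CM\omega^{-\beta}.
\]
With $\omega^2=2c_1j/\varsigma^2$, we obtain
\[
\A_\infty(\Delta)\le CM\bigl(j^{-\beta/2}+e^{-c_1j/2}\bigr)\le CM(\tau\ell)^{\beta/(4d+2)},
\]
and Theorem~\ref{th:kmm} concludes.\qed
\end{proof}

\end{document}
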